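\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\yr}[1]{\textit{\textbf{#1}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}

\title{Block Coordinate Descent Need Not Converge:\\ A Convex Quartic and the Role of Flat Blocks}
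\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block coordinate descent with exact minimization has only stationary limit points when every subproblem has a unique solution. For polynomial objectives, one might expect the \L ojasiewicz inequality to turn this into convergence of the iterates, as it does for gradient and proximal steps. We show that this is false, even under convexity. We give a convex quartic on which cyclic coordinate descent stays bounded and accumulates at an entire circle, from every initialization outside a subspace of codimension two. Degree four is the smallest possible. On related convex polynomials, two-block alternating minimization escapes to infinity, and randomized coordinate descent almost surely fails to converge. On compact algebraic manifolds, two-block minimization can follow any prescribed polynomial flow on a sphere. As a consequence, alternating projections between two smooth algebraic surfaces can fail to converge although all projections are unique. We also locate the cause. Bounded iterates converge if at most one block has a singular Hessian at a limit point, and two such blocks suffice for failure.
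\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:obj}
\min_{\bz\in\cM}F(\bz),\qquad \cM:=\cM_1\times\cdots\times\cM_b,
\end{equation}
where each $\cM_i\subset\R^{n_i}$ is closed and $F$ is real-analytic. The oldest block coordinate method for \eqref{eq:obj} minimizes $F$ exactly over each block in turn.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1:} Block Exact Minimization\\[3pt]
Choose $\bz^0=[\bz_1^0;\dots;\bz_b^0]\in\cM$\\
For $t\gets0,1,2,\dots$:\\
\hspace*{2em}For $i\gets1,\dots,b$:\\
\hspace*{4em}$\bz_i^{t+1}\gets\argmin_{\bxi\in\cM_i}F(\bz^{t+1}_{1:i-1},\bxi,\bz^t_{i+1:b})$
\end{minipage}}
\end{center}

The standard hypothesis in its analysis is the following.

\begin{assumption}[Unique Block Minimizer]\label{as:unique}
For every $\bz\in\cM$ and every $i$, the function $\bxi\mapsto F(\bz_{1:i-1},\bxi,\bz_{i+1:b})$ has exactly one minimizer on $\cM_i$.
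\end{assumption}

Under Assumption \ref{as:unique} and a boundedness condition, Peng \& Vidal \cite[Theorem 1]{PV} proved that every limit point of Algorithm 1 is stationary, with no convexity required of $F$ or $\cM$. Their theorem leaves open whether there is only one limit point. This matters in their applications, where the desired output is a subspace, a pose, or a pair of nearest points. Many of these applications are polynomial, and for polynomial problems the \L ojasiewicz inequality usually supplies the missing step. We therefore ask:

\begin{center}
\textit{If $F$ is a polynomial and Assumption \ref{as:unique} holds, must bounded iterates of Algorithm 1 converge?}
\end{center}

The answer is no, even if $F$ is convex and every $\cM_i$ is the real line or a compact interval.

Section \ref{sec:examples} introduces our examples. Sections \ref{sec:prior} and \ref{sec:contribution} place them among earlier results, and Section \ref{sec:background} collects some tools. Section \ref{sec:non} states the non-convergence theorems, and Section \ref{sec:conv} gives conditions that restore convergence. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

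\section{Examples}\label{sec:examples}
Every example has two groups of variables. The first group converges slowly, and it leaves a small residual that changes within each sweep. The second group reacts to a \textit{fractional power} of this residual. The residuals are summable, but the reactions are not.

\subsection{Convex Polynomials}
For an odd integer $k\ge3$, define
\begin{equation}\label{eq:G}
G_k(u,v):=u^2(8-v+v^2)+u^4+\frac{v^{k+1}}{k+1}.
\end{equation}
This polynomial is strictly convex, yet its minimizer in $v$ behaves like $|u|^{2/k}$ near $u=0$ (Lemma \ref{lem:G}).

\begin{example}[A Convex Quartic]\label{ex:quartic}
On $\R^6$, let
\begin{equation}\label{eq:Q}
F=4(x_1^4+x_2^4+x_3^4)+G_3(x_1+x_2+x_3,\ y_1+y_2+y_3).\tag{Q}
\end{equation}
The blocks are the six coordinates, in the order $x_1,y_1,x_2,y_2,x_3,y_3$. The minimum value is $0$, and it is attained exactly on the plane $P:=\{x_1=x_2=x_3=0,\ y_1+y_2+y_3=0\}$.
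\end{example}

\begin{example}[Four Variables]\label{ex:four}
On $\R^4$, let
\begin{equation}\label{eq:Fk}
F_k=4x_1^4+32x_2^4+G_k(x_1+x_2,\ y_1+y_2).
\end{equation}
This polynomial has degree $k+1$ and attains its minimum $0$ on a line. We use it with the two blocks $(x_1,y_1)$ and $(x_2,y_2)$, and also with four scalar blocks chosen at random.
\end{example}

By Lemma \ref{lem:G}, both objectives are convex, and they are strictly convex and coercive in each block. Thus Assumption \ref{as:unique} holds for them.

\subsection{Compact Algebraic Manifolds}

\begin{example}[Encoding a Vector Field]\label{ex:flow}
Let $\bbS$ be the unit sphere of $\R^n$, $n\ge2$, and let $V$ be a polynomial vector field tangent to $\bbS$. Choose a skew-symmetric polynomial matrix $A(\bp)$ with $A(\bp)\bp=V(\bp)$ on $\bbS$. For instance, $A(\bp)=V(\bp)\bp^\top-\bp V(\bp)^\top$ will do. Let $\cC_1,\cC_2\subset\R^2$ be the unit circles centered at $(0,1)$ and $(0,-1)$. The two blocks are $(\br,\bp)\in\cC_1\times\bbS$ and $(\bs,\bq)\in\cC_2\times\bbS$. For $\epsilon>0$, the objective is
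\begin{equation}\label{eq:flow}
F=\|\br-\bs\|^2+\sum_{j=1}^n\Big((q_j-p_j)^3-\epsilon^3(r_1^2-s_1^2)\,\big[A(\bp)(\bp+\bq)\big]_j^3\Big)^2.\tag{Flow}
\end{equation}
\end{example}

\begin{example}[Alternating Projection]\label{ex:AP}
For $b=2$ and $F=\|\bz_1-\bz_2\|^2$, Algorithm 1 projects back and forth between $\cM_1$ and $\cM_2$ \cite[Example 5]{PV}. This case is less special than it looks. After a polynomial embedding of the two blocks, every instance of \eqref{eq:flow} takes this form (Lemma \ref{lem:lift}).
\end{example}

\section{Prior Art on Block Coordinate Descent: Limit Points and Limits}\label{sec:prior}

\myparagraph{Limit Points} Exact coordinate minimization was used by Hildreth in \yr{1957} \cite{Hildreth} and analyzed by Warga in \yr{1963} \cite{Warga}. In \yr{1973}, Powell showed that it can approach a cycle of non-stationary points \cite{Powell}. Uniqueness of block minimizers rules this out; see \cite[Proposition 2.7.1]{Bertsekas} for convex constraints and \cite{PV} for closed ones. Related guarantees hold for non-smooth objectives \cite{Tseng} and for Riemannian majorization minimization \cite{LBNL}. These results describe the limit points without asserting that the sequence converges.

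\myparagraph{Convexity, Limits} In \yr{1992}, Luo \& Tseng \cite{LuoTseng} proved that coordinate descent converges on solvable problems with objective $g(E\bz)+\langle\bm c,\bz\rangle$, even when the solution set is unbounded. They assumed that $g$ is strictly convex with a positive definite Hessian at the solution, which covers convex quadratics. Examples \ref{ex:quartic} and \ref{ex:four} have the form $g(E\bz)$ with $g$ a strictly convex polynomial. They show that the Hessian condition cannot be dropped.

\myparagraph{Analyticity, Limits} In \yr{2005}, Absil, Mahony \& Andrews \cite{AMA} derived convergence of descent methods from the \L ojasiewicz inequality. The approach was extended to block methods with proximal terms \cite{ABRS}, linearized steps \cite{BST}, or strongly convex subproblems \cite{XuYin}. In each case, a step decreases $F$ by at least a multiple of its squared length. Assumption \ref{as:unique} does not imply this. For alternating projections, convergence is known near transversal intersections \cite{LewisMalick}, and under the \L ojasiewicz property combined with further regularity \cite{ZhuLi,Noll}.

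\myparagraph{Counterexamples} The closest work is that of Bolte \& Pauwels \cite{BoltePauwels}, published in \yr{2022}. By interpolating infinitely many prescribed sublevel sets, they built convex functions on $\R^2$, of any finite smoothness, on which exact coordinate descent does not converge. These functions are not polynomials. Moreover, a bounded example with two scalar blocks must violate Assumption \ref{as:unique} (Remark \ref{rem:curves}). Bauschke \& Noll \cite{BauschkeNoll} obtained a circle of limit points for alternating projections, using sets built from an infinite spiral. Such sets are not semialgebraic. Recent counterexamples for other algorithms use Whitney extension \cite{Tao} or mini-batch sampling \cite{Kong}. We know of no earlier example for Algorithm 1 that is polynomial and satisfies Assumption \ref{as:unique}, with or without convexity.

\section{Our Contribution}\label{sec:contribution}
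\begin{itemize}
\item (\textit{Convex Polynomials}) Convexity, a polynomial objective, unique block minimizers, and bounded iterates do not together imply convergence (Theorem \ref{thm:circle}). The degree of our example is optimal. Convergence can also fail with two blocks (Theorem \ref{thm:escape}) and with random coordinates (Theorem \ref{thm:random}).
\item (\textit{Compact Manifolds}) Two-block minimization can reproduce any polynomial flow on a sphere (Theorem \ref{thm:flow}), and so can alternating projections (Corollary \ref{cor:AP}).
\item (\textit{Sharp Boundary}) One block with a singular Hessian is harmless (Theorem \ref{thm:one}), whereas two are not. Greedy coordinate selection converges on the class of convex polynomials where cyclic and random selection fail (Theorem \ref{thm:greedy}).
\end{itemize}
The constructions are the main contribution. The two positive theorems adapt the argument of \cite{AMA}.

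\section{Technical Background}\label{sec:background}

\myparagraph{Limit Points \& Flat Blocks} A point of $\cM$ is a \textit{coordinate-wise minimizer} if no change of a single block decreases $F$. The next lemma is contained in the proof of \cite[Theorem 1]{PV}. We repeat the short argument in the appendix.

\begin{lemma}\label{lem:limit}
Suppose Assumption \ref{as:unique} holds and the iterates of Algorithm 1 are bounded. Then $\|\bz^{t+1}-\bz^t\|\to0$, and every limit point is a coordinate-wise minimizer.
\end{lemma}

\begin{definition}[Flat Block]
Let each $\cM_i$ be a smooth manifold, and let $\hat\bz$ be a coordinate-wise minimizer. Block $i$ is \textit{flat} at $\hat\bz$ if $\bxi\mapsto F(\hat\bz_{1:i-1},\bxi,\hat\bz_{i+1:b})$, as a function on $\cM_i$, has a singular Hessian at $\hat\bz_i$.
\end{definition}

\myparagraph{Classical Tools} We use three standard facts.
\begin{itemize}
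\item (\textit{\L ojasiewicz} \cite{Loj}) If $F$ is analytic near $\hat\bz$, there are $c>0$ and $\theta\in(0,1)$ with $\|\nabla F(\bz)\|\ge c|F(\bz)-F(\hat\bz)|^\theta$ near $\hat\bz$.
\item (\textit{Markov}) If a polynomial of degree at most $d$ maps $[0,1]$ into an interval of length $\ell$, then its derivative is bounded in absolute value by $d^2\ell$ on $[0,1]$.
\item (\textit{Khintchine--Kolmogorov}) If $\sum_n d_n^2=\infty$, then $\sum_n\pm d_n$, with independent fair signs, almost surely does not converge.
\end{itemize}

\myparagraph{Notations} We write $a_t\sim b_t$ if $a_t/b_t\to1$. Constants in $O(\cdot)$ do not depend on the iteration.

\section{Non-Convergence}\label{sec:non}

\subsection{Cyclic Coordinate Descent on a Convex Quartic}

\begin{theorem}\label{thm:circle}
Run Algorithm 1 on \eqref{eq:Q} from any point with $(x_2^0,x_3^0)\ne(0,0)$. Then the iterates are bounded, $F(\bz^t)\sim\frac{8}{9t^2}$, and the set of limit points is a circle of radius $\sqrt{2/3}$ in the plane $P$.
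\end{theorem}

From the remaining initializations, the algorithm reaches $P$ within two coordinate updates. So it converges only when it terminates at once.

The mechanism is as follows. The cyclic order makes $(x_1,x_2,x_3)$ spiral into the origin at rate $t^{-1/2}$. After $x_i$ is updated, the sum of the $x$'s is about $-x_i^3$. The next update then sets the sum of the $y$'s to about $x_i^2$. Hence $(y_1,y_2,y_3)$ moves a distance of order $1/t$ per sweep, in a direction that turns with the spiral. Its angle grows like $(\log t)/\sqrt3$, slowly enough to be mistaken for convergence in an experiment.

\begin{remark}[Degree and Constraints]
A convex polynomial on $\R^n$ of degree below four has degree at most two, and then \cite{LuoTseng} gives convergence. Thus degree four is optimal. Restricting \eqref{eq:Q} to a box that contains the orbit does not change the orbit, so the failure also occurs with compact convex constraints.
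\end{remark}

\subsection{Two Blocks and Random Coordinates}

\begin{theorem}\label{thm:escape}
Run Algorithm 1 on $F_k$ with the blocks $(x_1,y_1)$ and $(x_2,y_2)$, from any point with $x_2^0\ne0$. Then $F_k(\bz^t)\to0$ and
\[
y_2^t-y_2^{t-1}\sim(2^{6/k}-1)(18t)^{-3/k}.
\]
Hence $\|\bz^t\|$ grows like $\log t$ if $k=3$, and like $t^{1-3/k}$ if $k>3$.
\end{theorem}

The drift in Theorems \ref{thm:circle} and \ref{thm:escape} comes from the fixed order of the updates. Randomizing the order replaces the drift by a random walk, which need not converge either.

\begin{theorem}\label{thm:random}
At each step, choose one of the four coordinates uniformly and independently, and minimize $F_7$ exactly over it. If $x_1^0x_2^0\ne0$, then almost surely the iterates do not converge.
\end{theorem}

\subsection{Two Blocks on Compact Manifolds}
Without convexity, the asymptotic motion can be prescribed.

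\begin{theorem}\label{thm:flow}
In Example \ref{ex:flow}, let $\epsilon>0$ be small enough. Then Assumption \ref{as:unique} holds. From every initialization with $s_1^0\ne0$, the iterates of Algorithm 1 satisfy $F(\bz^t)\to0=\min F$ and
\begin{equation}\label{eq:euler}
\bq^{t+1}=\bq^t+\gamma_tV(\bq^t)+O(\gamma_t^2),\qquad\gamma_t\sim2\epsilon\,t^{-2/3}.
\end{equation}
The set of limit points of $\{\bq^t\}_t$ contains the forward $V$-orbit of each of its points. In particular, if $V$ has no zero on $\bbS$, the iterates do not converge.
\end{theorem}

Since $\sum_t\gamma_t=\infty$, recursion \eqref{eq:euler} is an Euler scheme for $\dot\bq=V(\bq)$ that runs for infinite time. The field $V$ need not be a gradient.

\begin{example}[Limit Sets of Any Dimension]
Take $n=2m$. Let $A$ be constant and generate rotations of the $m$ coordinate planes with rationally independent speeds. Each update rotates these planes (see \eqref{eq:cayley}). So for almost every initialization, $\bq^t$ stays on an $m$-dimensional torus on which every forward orbit is dense. By Theorem \ref{thm:flow}, the whole torus is the set of limit points of $\{\bq^t\}_t$.
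\end{example}

\begin{corollary}[Alternating Projection, cont.]\label{cor:AP}
There are two disjoint smooth compact algebraic surfaces in a Euclidean space with the following properties. Every point of either surface has a unique nearest point on the other. Alternating projections started on the second surface fail to converge, unless the starting point lies on one of two closed curves.
\end{corollary}

\begin{remark}[Curves]\label{rem:curves}
Dimension two is optimal. Suppose $b=2$, $\cM_1$ is a curve, Assumption \ref{as:unique} holds, and the iterates are bounded. By Lemma \ref{lem:limit}, whose proof needs only continuity of $F$, the limit points of $\{\bz_1^t\}_t$ form a connected set. If this set contained an arc, some $\bz_1^t$ would lie on that arc. Then $\bz^t$ would be a coordinate-wise minimizer and the algorithm would stop, a contradiction. So $\bz_1^t$ converges, and by uniqueness so does $\bz_2^t$.
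\end{remark}

\section{Convergence}\label{sec:conv}

\subsection{At Most One Flat Block}
In Example \ref{ex:quartic}, the coordinates $y_1,y_2,y_3$ are flat at every limit point. In Example \ref{ex:flow}, both blocks are flat. The next theorem shows that no bounded counterexample can have fewer than two flat blocks.

\begin{theorem}\label{thm:one}
Let each $\cM_i$ be a closed analytic submanifold of $\R^{n_i}$. Suppose Assumption \ref{as:unique} holds and the iterates of Algorithm 1 are bounded. If at most one block is flat at some limit point $\hat\bz$, then $\bz^t\to\hat\bz$.
\end{theorem}

The proof evaluates the gradient right after the exceptional block has been minimized. We borrow this device from \cite[Theorem 4]{PV}, where it exempts one block from Lipschitz smoothness. Conditions that treat the two sets of alternating projections asymmetrically appear in \cite{ZhuLi,Noll}. The proof uses Assumption \ref{as:unique} only at limit points.

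\begin{example}[IRLS]
Write the weights of \cite[Example 12]{PV} as $w_j=\omega_j^2$. Iteratively reweighted least-squares for the Geman--McClure loss is then Algorithm 1 applied to $\sum_j\big(\omega_j^2r_j(\bm x)^2+(\omega_j-1)^2\big)$. The block of weights is never flat. Suppose the $r_j^2$ are analytic on a compact analytic manifold, and weighted least-squares problems with positive weights have unique solutions. Then the iterates converge, with no curvature assumption on those problems.
\end{example}

\subsection{Greedy Coordinate Selection}

\begin{theorem}\label{thm:greedy}
Let $F$ be a convex polynomial on $\R^n$ that attains its minimum and satisfies Assumption \ref{as:unique} with scalar blocks. At each step, minimize $F$ exactly over a coordinate $i$ for which $|\partial_iF|$ is largest. Then the path of the iterates has finite length and converges to a minimizer.
\end{theorem}

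\section{Conclusion}\label{sec:conclusion}
The stationarity of limit points under Assumption \ref{as:unique} cannot be upgraded to convergence by assuming that the objective is convex, polynomial, or both. An exact step in a flat block can be much longer than the gradient that causes it, and two flat blocks can accumulate such steps without end. Curvature in all blocks but one prevents this.

Two questions remain. First, our two-block convex example is unbounded. We do not know whether bounded two-block iterates on a convex polynomial always converge. Second, our randomized example has degree eight, and we do not know the smallest degree at which random selection fails.

\appendix
\section{Proofs of Main Theorems}
The functions $\lambda$ and $\sigma$ below are those of Lemma \ref{lem:G}.

\subsection{Proof of Theorem \ref{thm:circle}}
\begin{proof}
List the successive values of the coordinates as $a_{3(t-1)+i}:=x_i^t$ and $b_{3(t-1)+i}:=y_i^t$, for $t\ge0$ and $i=1,2,3$. For $n\ge0$, put
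\[
u_n:=a_n+a_{n-1}+a_{n-2},\qquad v_n:=b_n+b_{n-1}+b_{n-2}.
\]
By Lemma \ref{lem:G}, the optimality conditions of the updates are
\begin{equation}\label{eq:rec}
u_n\,\lambda(u_n,v_{n-1})=-a_n^3,\qquad v_n=\sigma(u_n)\qquad(n\ge1).
\end{equation}
In particular, for $n\ge1$ we have $a_nu_n\le0$, and $a_n=0$ if and only if $u_n=0$.

\myparagraph{Step 1: $a_n\to0$} Since $F$ does not increase, $a_n$, $u_n$ and $v_n$ are bounded. The update that produces $a_n$ moves one coordinate by $a_n-a_{n-3}=u_n-u_{n-1}$. As $\partial^2F/\partial x_i^2\ge15$, it decreases $F$ by at least $7(u_n-u_{n-1})^2$. Hence $u_n-u_{n-1}\to0$. By \eqref{eq:rec} and uniform continuity on bounded sets, $v_n-v_{n-1}\to0$, and then $a_n-a_{n-1}\to0$. Thus $3a_n-u_n\to0$. Since $a_nu_n\le0$, it follows that $a_n$ and $u_n$ tend to zero, and so does $v_n$.

\myparagraph{Step 2: Complex Coordinates} With $\omega:=e^{2\pi\mathrm i/3}$, define
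\[
\zeta_n:=\frac23\sum_{j=n-2}^na_j\omega^j,\qquad w_n:=\frac23\sum_{j=n-2}^nb_j\omega^j.
\]
Then $\zeta_n\to0$. For $j\in\{n-2,n-1,n\}$ we have the inversion formulas
\begin{equation}\label{eq:invert}
a_j=\frac{u_n}3+\re(\zeta_n\omega^{-j}),\qquad b_j=\frac{v_n}3+\re(w_n\omega^{-j}),
\end{equation}
and the increments are
\begin{equation}\label{eq:incr}
\zeta_n-\zeta_{n-1}=\tfrac23\omega^n(u_n-u_{n-1}),\qquad w_n-w_{n-1}=\tfrac23\omega^n(v_n-v_{n-1}).
\end{equation}

We claim that $\zeta_n\ne0$ for all $n\ge1$. If $\zeta_n=0$, then $a_n=a_{n-1}=a_{n-2}=u_n/3$, and all three vanish because $a_nu_n\le0$. If moreover $n\ge2$, then $a_{n-1}=0$ gives $u_{n-1}=0$, so $a_{n-3}=0$ and $\zeta_{n-1}=0$. Descending to $n=1$ yields $a_{-1}=a_0=0$. This says $x_2^0=x_3^0=0$, which was excluded.

Since $a_nu_n\le0$, formula \eqref{eq:invert} gives $|a_n|\le|\zeta_n|$. By \eqref{eq:rec} and Lemma \ref{lem:G},
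\begin{equation}\label{eq:size}
|u_n|\le\tfrac{32}{31}|\zeta_n|^3,\qquad0\le v_n\le2|\zeta_n|^2\qquad(n\ge1).
\end{equation}
So $|\zeta_n-\zeta_{n-1}|\le|\zeta_n|^3+|\zeta_{n-1}|^3$ for $n\ge2$. As $\zeta_n\to0$, this implies $|\zeta_n|/|\zeta_{n-1}|\to1$.

\myparagraph{Step 3: One Sweep} Let $n=3t$ be large. Write $\zeta:=\zeta_n$, $\rho:=|\zeta|$ and $\alpha_j:=\re(\zeta\omega^{-j})$. For $n\le j\le n+3$, Step 2 gives $\zeta_j=\zeta+O(\rho^3)$, $a_j=\alpha_j+O(\rho^3)$, and $\lambda(u_j,v_{j-1})=1+O(\rho^2)$. Hence
\begin{align*}
u_j&=-a_j^3\big(1+O(\rho^2)\big)=-\alpha_j^3+O(\rho^5),\\
v_j&=|u_j|^{2/3}(1-2v_j)^{1/3}=a_j^2\big(1+O(\rho^2)\big)=\alpha_j^2+O(\rho^4).
\end{align*}
The second line uses the multiplicative form of the first, so it remains valid when $a_j$ is much smaller than $\rho$.

For any $3$-periodic sequence $\beta_j$, summing over one period gives $\sum_j\omega^j(\beta_j-\beta_{j-1})=(1-\omega)\sum_j\omega^j\beta_j$. Expanding $\alpha_j=(\zeta\omega^{-j}+\bar\zeta\omega^j)/2$ gives
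\[
\sum_{j=1}^3\omega^j\alpha_j^3=\tfrac98\rho^2\zeta,\qquad\sum_{j=1}^3\omega^j\alpha_j^2=\tfrac34\bar\zeta^{\,2}.
\]
Summing \eqref{eq:incr} over the sweep, we obtain
\begin{align}
\zeta_{n+3}&=\zeta\Big(1-\tfrac34(1-\omega)\rho^2+O(\rho^4)\Big),\label{eq:zeta}\\
w_{n+3}&=w_n+\tfrac12(1-\omega)\bar\zeta^{\,2}+O(\rho^4).\label{eq:w}
\end{align}

\myparagraph{Step 4: The Circle} Write $\zeta_{3t}=\rho_te^{\mathrm i\vartheta_t}$ with $|\vartheta_{t+1}-\vartheta_t|\le\pi$. Since $\frac34(1-\omega)=\frac98-\frac{3\sqrt3}8\mathrm i$, equation \eqref{eq:zeta} gives
\[
\rho_{t+1}^{-2}=\rho_t^{-2}+\tfrac94+O(\rho_t^2),\qquad\vartheta_{t+1}=\vartheta_t+\tfrac{3\sqrt3}8\rho_t^2+O(\rho_t^4).
\]
Therefore $\rho_t^2\sim4/(9t)$ and $\sum_t\rho_t^4<\infty$, while $\vartheta_t\to\infty$ with increments that tend to zero. Moreover,
\[
e^{-2\mathrm i\vartheta_{t+1}}-e^{-2\mathrm i\vartheta_t}=-\tfrac{3\sqrt3}4\,\mathrm i\,\bar\zeta_{3t}^{\,2}+O(\rho_t^4).
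\]
Let $\kappa:=2\mathrm i(1-\omega)/(3\sqrt3)$, so that $|\kappa|=2/3$. Comparison with \eqref{eq:w} shows that $w_{3t}-\kappa e^{-2\mathrm i\vartheta_t}$ has increments $O(\rho_t^4)$. It therefore converges to some $w_\infty\in\mathbb C$. Thus $\{w_{3t}\}_t$ is bounded, and its limit points are exactly the circle $|w-w_\infty|=2/3$.

By \eqref{eq:invert}, $y_j^t=\re(w_{3t}\omega^{-j})+o(1)$. The map $w\mapsto(\re(w\omega^{-j}))_{j=1}^3$ sends $\mathbb C$ onto the plane $y_1+y_2+y_3=0$ and multiplies lengths by $\sqrt{3/2}$. So the limit points of $\{\bz^t\}_t$ form a circle of radius $\sqrt{2/3}$ in $P$. Finally, $\sum_{j=1}^3\alpha_j^4=\frac98\rho^4$, and \eqref{eq:size} gives $F(\bz^t)=\frac92\rho_t^4+O(\rho_t^6)\sim8/(9t^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:escape}}
\begin{proof}
Let $a_{2t-1}:=x_1^t$ and $a_{2t}:=x_2^t$. Let $u_n=a_n+a_{n-1}$ and $v_n$ be the values of $x_1+x_2$ and $y_1+y_2$ after the $n$-th block update. Put $c_n=1$ for odd $n$ and $c_n=2$ for even $n$. The optimality conditions are
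\[
u_n\,\lambda(u_n,v_n)=-(c_na_n)^3,\qquad v_n=\sigma(u_n).
\]
So $a_n$ and $u_n$ have opposite signs or both vanish, and $|a_{n-1}|=|a_n|+|u_n|$. As $a_0\ne0$, no $a_n$ vanishes. Also $\sum_n|u_n|\le|a_0|$. Hence $u_n$, $v_n$, $a_n$ and $F_k(\bz^t)$ all tend to zero, and
\[
|u_n|\sim|c_na_n|^3,\qquad v_n\sim|c_na_n|^{6/k}.
\]
It follows that $a_n^{-2}-a_{n-1}^{-2}=2c_n^3+o(1)$, so $a_n^2\sim1/(9n)$. The $2t$-th update changes $y_2$ and fixes $y_1$. Therefore
\[
y_2^t-y_2^{t-1}=v_{2t}-v_{2t-1}\sim(2^{6/k}-1)(18t)^{-3/k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}
\begin{proof}
Give each step the type $X_1$, $X_2$ or $Y$, according to whether it updates $x_1$, $x_2$, or one of $y_1,y_2$. Put $u=x_1+x_2$ and $v=y_1+y_2$. A step of type $Y$ sets $v$ to $\sigma(u)$, whichever coordinate it uses. So the evolution of the \textit{state} $(x_1,x_2,v)$ depends only on the types. Let $d_n$ be the change of $v$ at step $n$. Conditionally on all the types, the increments of $y_1-y_2$ are $\pm d_n$ with independent fair signs.

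Almost surely, the steps $n$ that complete the pattern $X_1,Y,X_2,Y$ have positive lower density. Fix a sequence of types with this property. If the iterates converge, then $\nabla F_7$ vanishes at the limit, so the state tends to zero. We may therefore assume that the state tends to zero. By the Khintchine--Kolmogorov theorem, it then suffices to prove $\sum_nd_n^2=\infty$.

Let $m_n:=\min(|x_1|,|x_2|)$ after step $n$. Suppose step $n$ sets one $x$-coordinate to $a$, while the other equals $a'$. As in the previous proof, $|a'|=|a|+|u|$ and $|u|\le9|a|^3$. Thus $m_n=|a|$ and $m_{n-1}\le m_n(1+9m_n^2)$. This gives $m_n>0$ and $m_n^{-2}\le m_{n-1}^{-2}+18$. Steps of type $Y$ do not change $m_n$. Hence $m_n^2\ge c/n$ for some $c>0$ and all $n\ge1$.

Now let step $n$ complete the pattern, and let $a$ be the value given to $x_1$ at step $n-3$. As $n\to\infty$ along such steps, the four updates produce in turn
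\[
|u|\sim|a|^3,\qquad v\sim|a|^{6/7},\qquad|u|\sim8|a|^3,\qquad v\sim2^{6/7}|a|^{6/7}.
\]
Since $|a|=m_{n-3}$, we get $d_n^2\ge c'n^{-6/7}$ for all large such $n$, with $c'>0$. These $n$ have positive lower density, so $\sum_nd_n^2=\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flow} and Corollary \ref{cor:AP}}
\begin{proof}[Proof of Theorem \ref{thm:flow}]
Put $\tau(\br,\bs):=\epsilon(r_1^2-s_1^2)^{1/3}$, with the real cube root, so $|\tau|\le\epsilon$. Cubing is injective on $\R$. Hence the sum in \eqref{eq:flow} vanishes if and only if $\bq-\bp=\tau A(\bp)(\bp+\bq)$, that is,
\begin{equation}\label{eq:cayley}
\bq=\Phi_\tau(\bp):=\big(I-\tau A(\bp)\big)^{-1}\big(I+\tau A(\bp)\big)\bp.
\end{equation}
The Cayley transform of a skew-symmetric matrix is orthogonal, so $\Phi_\tau$ maps $\bbS$ to itself. It depends smoothly on $(\tau,\bp)$, and $\Phi_0$ is the identity. Choose $\epsilon$ so small that $\Phi_\tau$ is a diffeomorphism for all $|\tau|\le\epsilon$. Uniformly on $\bbS$,
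\begin{equation}\label{eq:expand}
\Phi_\tau^{\pm1}(\bp)=\bp\pm2\tau V(\bp)+O(\tau^2).
\end{equation}

Fix $(\bs,\bq)$. For every $\br$, exactly one $\bp$ makes the sum in \eqref{eq:flow} vanish. The center of $\cC_1$ is not on $\cC_2$, so exactly one $\br\in\cC_1$ is nearest to $\bs$. The first block therefore has a unique minimizer. The same reasoning applies to the second block. Thus Assumption \ref{as:unique} holds, the points $\br^t,\bs^t$ are the alternating projections between the circles, $F(\bz^t)=\|\br^t-\bs^t\|^2$ for $t\ge1$, and
\[
\bq^{t+1}=\Phi_{\tau_t''}\big(\Phi_{\tau_t'}^{-1}(\bq^t)\big),\qquad\tau_t':=\tau(\br^{t+1},\bs^t),\quad\tau_t'':=\tau(\br^{t+1},\bs^{t+1}).
\]

Let $h_{2t}:=s_1^t$ and $h_{2t+1}:=r_1^{t+1}$. A point of either circle at distance $e$ from the horizontal axis lies at distance $\sqrt{1+4e}$ from the center of the other circle. Projection therefore divides its first coordinate by $\sqrt{1+4e}$. As $h_0\ne0$, no $h_l$ vanishes. After the first projection, all points lie on the halves of the circles that face the origin, where $e=1-\sqrt{1-h_l^2}$. Hence
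\[
h_{l+1}^{-2}=h_l^{-2}+\frac4{1+\sqrt{1-h_l^2}}\qquad(l\ge1).
\]
This gives $h_l^2\sim1/(2l)$ and $h_l^2-h_{l+1}^2\sim1/(2l^2)$. Consequently $F(\bz^t)\to0$, and both $-\tau_t'$ and $\tau_t''$ are $\sim\frac\epsilon2t^{-2/3}$. Now \eqref{eq:expand} yields \eqref{eq:euler} with $\gamma_t:=2(\tau_t''-\tau_t')$.

Finally, let $\bq^{t_j}\to\hat\bq$ and fix $T>0$. Choose $t_j'$ so that $\sum_{t_j\le t<t_j'}\gamma_t\to T$. Over these steps, the local errors in \eqref{eq:euler} sum to $o(1)$. By Gr\"onwall's inequality, $\bq^{t_j'}$ converges to the image of $\hat\bq$ under the time-$T$ flow of $V$. So this image is also a limit point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:AP}]
Take $n=2$ and $V(\bp)=(-p_2,p_1)$ in Theorem \ref{thm:flow}. Each block ranges over a two-dimensional torus. The iterates fail to converge unless $s_1^0=0$, a condition that defines two circles in the second torus. Translate $\br$ and $\bs$ so that both tori lie on spheres centered at the origin, and apply Lemma \ref{lem:lift}. The embeddings carry block minimizers to nearest points, and so they carry Algorithm 1 to alternating projections.
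\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
\begin{proof}
The case $b=1$ is trivial. By Lemma \ref{lem:limit}, starting the sweeps at a different block of the cycle does not change the limit points. So we may assume that blocks $1,\dots,b-1$ are not flat at $\hat\bz$. Write $\bp^t:=\bz^t_{1:b-1}$, $\hat\bp:=\hat\bz_{1:b-1}$, and $\Delta_t:=F(\bz^t)-F(\hat\bz)$. The sequence $\Delta_t$ is non-increasing and tends to zero.

Work in analytic charts around the points $\hat\bz_i$, where distances are equivalent to the ambient ones. Choose a product of balls $U$ around $\hat\bz$ on which the \L ojasiewicz inequality holds, $\nabla F$ is $L$-Lipschitz, and $F$ is $2\mu$-strongly convex in each of the first $b-1$ blocks.

We first observe that, along any subsequence,
\begin{equation}\label{eq:slave}
\bp^t\to\hat\bp\quad\Longrightarrow\quad\bz^t\to\hat\bz.
\end{equation}
Indeed, $\bz_b^t$ is bounded and minimizes $F(\bp^t,\cdot)$. Each of its limit points along the subsequence minimizes $F(\hat\bp,\cdot)$, and so equals $\hat\bz_b$. By \eqref{eq:slave} and Lemma \ref{lem:limit}, there is $\eta>0$ with the following property: if $t$ is large and $\|\bp^t-\hat\bp\|\le\eta$, then the whole sweep from $\bz^t$ to $\bz^{t+1}$ lies in $U$.

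For such $t$, strong convexity gives
\[
\Delta_t-\Delta_{t+1}\ge\mu\|\bp^{t+1}-\bp^t\|^2.
\]
We have $\nabla_bF(\bz^t)=0$. For $i<b$, the gradient $\nabla_iF$ vanishes at $[\bz^{t+1}_{1:i};\bz^t_{i+1:b}]$, which has the same last block as $\bz^t$. Hence
\[
\|\nabla F(\bz^t)\|\le\sqrt b\,L\,\|\bp^{t+1}-\bp^t\|.
\]
Combine these two bounds with the \L ojasiewicz inequality and the concavity of $s\mapsto s^{1-\theta}$. For a constant $C$, we obtain
\begin{equation}\label{eq:length}
\|\bp^{t+1}-\bp^t\|\le C\big(\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}\big).
\end{equation}
If $\Delta_t=0$, both sides vanish.

Since $\hat\bz$ is a limit point, there is an arbitrarily large $t_0$ with $\|\bp^{t_0}-\hat\bp\|+C\Delta_{t_0}^{1-\theta}\le\eta$. By induction, $\|\bp^t-\hat\bp\|\le\eta$ and \eqref{eq:length} hold for all $t\ge t_0$. So $\bp^t$ converges, necessarily to $\hat\bp$, and \eqref{eq:slave} finishes the proof.
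\end{proof}

\subsection{Proof of Theorem \ref{thm:greedy}}
\begin{proof}
Along a recession direction of its sublevel sets, $F$ is a non-increasing polynomial that is bounded below, and hence constant. These directions therefore form a subspace along which $F$ is constant, and modulo this subspace the sublevel sets are compact. Every critical point is a minimizer. By compactness, there are $c>0$ and $\theta\in(0,1)$ such that $\|\nabla F\|\ge c(F-\min F)^\theta$ on $\{F\le F(\bz^0)\}$.

Let $t$ count single updates, let $d$ be the degree of $F$, and put $\Delta_t:=F(\bz^t)-\min F$. The polynomial $s\mapsto F(\bz^t+s(\bz^{t+1}-\bz^t))$ is non-increasing on $[0,1]$. The greedy rule and Markov's inequality at $s=0$ give
\[
n^{-1/2}\,\|\nabla F(\bz^t)\|\,\|\bz^{t+1}-\bz^t\|\le d^2(\Delta_t-\Delta_{t+1}).
\]
If some $\Delta_t=0$, the algorithm stops, by Assumption \ref{as:unique}. Otherwise $\|\bz^{t+1}-\bz^t\|\le C(\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta})$, so the path has finite length. The selected partial derivative vanishes at $\bz^{t+1}$, and the steps tend to zero. Hence $\nabla F(\bz^t)\to0$, and the limit is a minimizer.
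\end{proof}

\section{Auxiliary Results}

\subsection{Lemma \ref{lem:G} and Its Proof}
\begin{lemma}\label{lem:G}
The polynomial $G_k$ in \eqref{eq:G} is strictly convex, coercive, and positive except at the origin. Moreover:
\begin{itemize}
\item $\partial_uG_k=16u\,\lambda(u,v)$, where $\lambda(u,v):=1+\frac{v^2-v}8+\frac{u^2}4\ge\frac{31}{32}$.
\item The minimizer $\sigma(u)$ of $G_k(u,\cdot)$ is continuous in $u$, lies in $[0,\frac12)$, and satisfies $\sigma(u)^k=u^2(1-2\sigma(u))$.
\end{itemize}
\end{lemma}
\begin{proof}
Positivity, coercivity and the first item follow directly from \eqref{eq:G}. The second derivatives are
\[
\partial_{uu}G_k=2(8-v+v^2)+12u^2\ge15,\quad\partial_{uv}G_k=2u(2v-1),\quad\partial_{vv}G_k=2u^2+kv^{k-1}.
\]
Therefore
\[
\det\nabla^2G_k\ge4u^2\big(7+3v-3v^2+3kv^{k-1}\big)+15kv^{k-1}.
\]
The expression in parentheses is at least $1$. This is clear for $|v|\le1$, and for $|v|\ge1$ we have $3kv^{k-1}\ge9v^2\ge3|v|+3v^2$. So the Hessian is positive definite away from the origin, and $G_k$ is strictly convex.

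Finally, $\partial_vG_k=v^k-u^2(1-2v)$ is continuous in $(u,v)$ and strictly increasing in $v$. It is non-positive at $v=0$ and positive at $v=\frac12$. This proves the second item.
\end{proof}

\subsection{Lemma \ref{lem:lift} and Its Proof}
\begin{lemma}\label{lem:lift}
Let $\cM_1,\cM_2$ be smooth compact algebraic sets, each contained in a sphere centered at the origin, and let $F$ be a polynomial. Then there are polynomial embeddings $\phi_1,\phi_2$ into a common Euclidean space, and constants $C,\eta>0$, such that
\[
\|\phi_1(\bz_1)-\phi_2(\bz_2)\|^2=C+2\eta F(\bz_1,\bz_2)\qquad\text{on }\cM_1\times\cM_2.
\]
The sets $\phi_1(\cM_1)$ and $\phi_2(\cM_2)$ are disjoint, smooth, compact and algebraic.
\end{lemma}
\begin{proof}
Choose $d\ge\max(1,\deg F)$ and put $\nu(\bxi):=[1;\bxi]^{\otimes d}$. Then $\|\nu\|$ is constant on each $\cM_i$, and $F(\bz_1,\bz_2)=\nu(\bz_1)^\top B\,\nu(\bz_2)$ for some matrix $B$. For $\eta\|B\|<1$, we can write
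\[
\begin{bmatrix}I&\eta B\\ \eta B^\top&I\end{bmatrix}=L^\top L
\]
with $L$ invertible. Set $\phi_1(\bz_1):=L[\nu(\bz_1);0]$ and $\phi_2(\bz_2):=-L[0;\nu(\bz_2)]$. Their difference $L[\nu(\bz_1);\nu(\bz_2)]$ is nonzero, and its squared norm is $\|\nu(\bz_1)\|^2+\|\nu(\bz_2)\|^2+2\eta F$. Up to a reordering of coordinates, $\nu(\cM_i)$ is the graph of a polynomial map over $\cM_i$. It is therefore smooth, compact and algebraic, and injective linear maps preserve these properties.
\end{proof}

\subsection{Proof of Lemma \ref{lem:limit}}
\begin{proof}
Take any subsequence with $\bz^{t_j}\to\hat\bz$ and $\bz^{t_j+1}\to\hat\bz'$. The objective values are monotone, so $F$ takes the same value at all the points $[\hat\bz'_{1:i};\hat\bz_{i+1:b}]$, $0\le i\le b$. Suppose inductively that $\hat\bz'_{1:i-1}=\hat\bz_{1:i-1}$. Passing to the limit in the $i$-th update shows that $\hat\bz'_i$ solves the $i$-th subproblem at $\hat\bz$. Since $\hat\bz_i$ attains the same value, Assumption \ref{as:unique} gives $\hat\bz_i'=\hat\bz_i$. Hence $\hat\bz'=\hat\bz$ is a coordinate-wise minimizer. Both claims now follow from boundedness.
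\end{proof}

\end{document}
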